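# Convex Exemplar-based HDP Mixtures Recover Clusters at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yen, Lin, Zhong, Ravikumar and Dhillon (2015) relaxed the exemplar-based MAD-Bayes objective of the Hierarchical Dirichlet Process (HDP) mixture to a convex program, and proved it exact under inequalities on every pair of samples. Those inequalities forbid any two clusters to overlap. We prove a recovery theorem for arbitrary dissimilarities that contains theirs and allows the pairwise inequalities to be replaced by second-moment bounds. For Bregman divergences, clusters that never share a data set then need to be separated only through their averages within data sets. As a consequence, the same program attains the information-theoretic threshold for exact recovery, with the sharp constant, in grouped exponential-family mixtures of fixed dimension. For Gaussian clusters that each place about $n$ samples in about $m$ data sets, the threshold on the squared distance between means is $8\sigma^2\log(nm)$ for clusters that may share a data set, and $8\sigma^2(\log m)/n$ for the others. The earlier conditions miss these values by factors of at least $4$ and $n$.

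## 1. Introduction

Small-variance asymptotics turn Dirichlet Process (DP) and HDP mixtures into penalized clustering objectives (Kulis & Jordan, 2012; Jiang et al., 2012; Broderick et al., 2013). Once the means are restricted to a finite set of exemplars, both objectives have linear programming relaxations. Yen et al. (2015) gave separation conditions under which the relaxations are exact. Their conditions make little use of the hierarchy. Two clusters must be separated sample by sample even if no data set contains both, although a data set with many samples from one of them carries strong evidence about which one it is.

Much more is known for a single data set. Following Elhamifar et al. (2012), Nellore & Ward (2015) characterized exactness of the $k$-medoids relaxation by a dual certificate and applied it to points drawn from separated balls. The ball model was studied further by Awasthi et al. (2015) and by Del Pia & Ma (2023), who corrected a claim of that paper and obtained near-optimal separation in high dimension. For the semidefinite relaxation of $k$-means, Iguchi et al. (2017) and Li et al. (2020) gave deterministic conditions in terms of margins and spectral norms. Chen & Yang (2021) showed that this relaxation attains the sharp Gaussian threshold, found for two components by Ndaoud (2022). The preprint arXiv:2612.33677 extends their result to logarithmically many components. Dreveton et al. (2024) showed that Chernoff information governs the clustering error in exponential families. Several of these results allow growing dimension, which our threshold does not, but none treats grouped data. Lee et al. (2013) showed that keeping data sets apart can help in learning a mixture. For the HDP program itself, we know of no recovery condition later than that of Yen et al.

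In this paper we show that the HDP program exploits the grouping as well as any estimator can. We keep the dual multipliers of Yen et al., which extend the uniform multipliers of Nellore & Ward. The new step is a second-moment inequality that verifies the certificate. We apply it first to the samples inside each data set, and then to the local clusters, viewed as weighted points. The error of the first application is proportional to the average excess cost of the competing exemplar, so the second application can absorb it.

Section 2 recalls the programs. Section 3 gives the deterministic guarantees, and Section 4 derives the sharp threshold. Section 5 discusses ties, candidate exemplars and penalties. The proofs are in the appendices.

## 2. Exemplar-Based MAD-Bayes

### 2.1. Dirichlet Process (DP) Mixture

Let $x_1,\dots,x_N$ be samples, let $\mathcal E=\{y_j\}_{j=1}^J$ be candidate exemplars (repetitions allowed), and let $\mathbb D_{ij}=\mathbb D(x_i,y_j)$ be arbitrary real dissimilarities. The convex DP program is

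$$\min_{W\ge 0,\;W\mathbf 1=\mathbf 1}\ \sum_{i,j}\mathbb D_{ij}w_{ij}+\lambda\sum_j\max_i w_{ij}. \tag{1}$$

For a binary matrix $W$, the last sum counts the exemplars in use.

### 2.2. Hierarchical Dirichlet Process (HDP) Mixture

Now partition the samples into data sets $\mathcal T_1,\dots,\mathcal T_D$. A *block*, or local cluster, is a nonempty intersection of a cluster with a data set. The HDP-means objective of a partition $\{\mathcal S_k\}$ with freely chosen means $u_k$ is

$$\sum_k\sum_{i\in\mathcal S_k}\mathbb D(x_i,u_k)+\theta\,\#\{\text{blocks}\}+\lambda\,\#\{\text{clusters}\}. \tag{2}$$

Yen et al. restrict the means to $\mathcal E$ and relax the assignments, obtaining

$$\min_{W\ge 0,\;W\mathbf 1=\mathbf 1}\ f(W):=\sum_{i,j}\mathbb D_{ij}w_{ij}+\theta\sum_{d,j}\max_{i\in\mathcal T_d}w_{ij}+\lambda\sum_j\max_i w_{ij}. \tag{3}$$

The binary version of (3) is a form of facility location with service installation costs (Shmoys et al., 2004).

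## 3. Optimality Guarantee

Fix $\lambda>0$ and a clustering $\{\mathcal S_k\}_{k\in\mathcal M}$, indexed by its exemplars $\mathcal M\subseteq[J]$. Let $W^*$ be its assignment matrix. Write $\mathcal S_{k,d}=\mathcal S_k\cap\mathcal T_d$, $N_k=|\mathcal S_k|$, $N_{k,d}=|\mathcal S_{k,d}|$ and $\mathcal D_k=\{d:N_{k,d}>0\}$. Pairs $(k,d)$ always range over blocks. For $i\in\mathcal S_k$ put $\delta_{ij}=\mathbb D_{ij}-\mathbb D_{ik}$, and define

$$\bar\delta_{k,d,j}=\frac1{N_{k,d}}\sum_{i\in\mathcal S_{k,d}}\delta_{ij},\qquad \mu_{kj}=\frac1{N_k}\sum_{i\in\mathcal S_k}\delta_{ij},\qquad a_k=\frac\lambda{N_k},\qquad a_{k,d}=a_k+\frac\theta{N_{k,d}}.$$

Like Yen et al., we assume that each exemplar is a medoid of its cluster, that is, $\mu_{kj}\ge0$ for all $k,j$.

We say that a program *recovers* the clustering if $W^*$ is optimal and, in every optimal $W$, each nonzero column $j$ is a multiple of the indicator of some $\mathcal S_l$ with $\mu_{lj}=0$. When the medoids are unique, this makes $W^*$ the unique optimum of both the convex and the binary program.

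Theorem 2 of Yen et al. takes $\mathcal E$ to be the samples. It requires, for every $l$ and every $j\in\mathcal S_l$,

$$\delta_{ij}<a_{l,d}\ \ (i\in\mathcal S_{l,d})\qquad\text{and}\qquad \bar\delta_{l,d,j}<a_l,\qquad\text{for all }d\in\mathcal D_l, \tag{4}$$

and, for all $i\in\mathcal S_{k,d}$ with $k\ne l$,

$$\delta_{ij}>\begin{cases}a_{k,d}&\text{if }\mathcal D_k\cap\mathcal D_l\neq\emptyset,\\ a_{k,d}-\theta/|\mathcal T_d|&\text{otherwise.}\end{cases} \tag{5}$$

We offer an alternative to these inequalities. Since it applies both to samples and to blocks, we state it for weighted items.

**Definition 1 (moment test).** A *system* consists of nonempty groups of items $G_k$, indexed by a subset of $\mathcal M$, with the following data:

- weights $\omega_i>0$, whose sum over $G_k$ is $n_k$, and thresholds $b_k>0$;
- for each candidate $j$, costs $g_{ij}$ and reference levels $q_{kj}\ge0$, where $g_{ik}=q_{kk}=0$ for $i\in G_k$.

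Put $z_{ij}=g_{ij}-q_{kj}$ for $i\in G_k$. Candidate $j$ *reaches* $k$ if $g_{ij}<b_k$ for some $i\in G_k$. Its *gain* is

$$\Gamma(j)=\sum_k\sum_{i\in G_k}\omega_i(b_k-g_{ij})_+ .$$

Candidate $j$ *passes with budget* $\tau$ if there are $\kappa\ge1$ and $v_k\ge0$ such that, for all $k,l$ reached by $j$, we have $q_{lj}>0$ and

$$\sum_{i\in G_k}\omega_i(z_{ij}-z_{il})^2\le4v_kq_{lj}, \tag{M1}$$

$$\sqrt{q_{kl}}\le\sqrt{q_{kj}}+\kappa\sqrt{q_{lj}}, \tag{M2}$$

$$g_{il}\ge8\kappa^2(b_k+b_l)\quad\text{for }i\in G_k,\text{ if }k\ne l, \tag{M3}$$

$$6\sum_{h\text{ reached by }j}v_h<\tau. \tag{M4}$$

Condition (M1) bounds a variance by a mean, like the Bernstein condition of learning theory (Bartlett & Mendelson, 2006). Only (M3) is pointwise, and it involves only the chosen exemplars.

The *DP system* has groups $\mathcal S_k$, unit weights, thresholds $a_k$, costs $\delta_{ij}$ and reference levels $\mu_{kj}$.

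**Theorem 1.** *Suppose that every candidate $j$ satisfies one of the following.*

1. *For some $l$, we have $\delta_{ij}<a_l$ on $\mathcal S_l$ and $\delta_{ij}>a_k$ on each $\mathcal S_k$ with $k\ne l$.*
2. *It passes in the DP system with budget $\lambda$.*

*Then (1) recovers the clustering.*

Theorem 1 of Yen et al. is the case in which every candidate satisfies the first alternative. The second is easiest to read in the following setting.

**Corollary 1.** *Let $\mathbb D(x,y)=\|x-y\|^2$, and let each $y_k$, $k\in\mathcal M$, be the centroid $c_k$ of $\mathcal S_k$. Then (1) recovers the clustering if*

$$6\sum_k\Big\|\sum_{i\in\mathcal S_k}(x_i-c_k)(x_i-c_k)^{\top}\Big\|_{\rm op}<\lambda\le\frac18\min_{k\ne l}\,\min_{i\in\mathcal S_k}\frac{N_kN_l}{N_k+N_l}\,\delta_{il}.$$

The sum on the left appears in the semidefinite guarantee of Li et al. (2020), and the minimum on the right appears in that of Iguchi et al. (2017).

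For the HDP we fix $\varepsilon\in[0,1)$, put $\tilde\delta_{k,d,j}=\bar\delta_{k,d,j}-\varepsilon\mu_{kj}$, and use two kinds of system.

| System | Items of group $k$ | Weight | Threshold | Cost | Reference level |
|---|---|---|---|---|---|
| local, for data set $d$ | samples $i\in\mathcal S_{k,d}$ | $1$ | $a_{k,d}$ | $\delta_{ij}$ | $\mu_{kj}$ |
| global | blocks $(k,d)$ | $N_{k,d}$ | $a_k$ | $\tilde\delta_{k,d,j}$ | $(1-\varepsilon)\mu_{kj}$ |

The local system of $d$ is indexed by the clusters that meet $\mathcal T_d$. Write $\Gamma_d(j)$ for the gain in this system.

**Theorem 2.** *Let $\theta>0$. Suppose that some of the candidates can each be assigned a "home" $l\in\mathcal M$ so that the following hold.*

*(a) If $j$ has home $l$, then (4) holds, and every block $(k,d)$ with $k\ne l$ satisfies*

$$\delta_{ij}>a_{k,d}\ \text{ for all }i\in\mathcal S_{k,d}\quad\text{if }d\in\mathcal D_l,\qquad\qquad \tilde\delta_{k,d,j}\ge a_k\quad\text{if }d\notin\mathcal D_l.$$

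*(b) If $j$ has no home, then it passes in the global system with budget $\lambda$.*

*(c) For every $j$ and $d$, unless $j$ has a home $l$ with $d\in\mathcal D_l$, either $\Gamma_d(j)<\theta$ or $j$ passes in the local system of $d$ with budget $\varepsilon\theta$.*

*Then (3) recovers the clustering.*

Theorem 2 contains the theorem of Yen et al. for $\theta>0$, and Theorem 1 covers $\theta=0$. To see the first claim, assume (4) and (5), take $\varepsilon=0$, and let the home of each sample $j$ be its own cluster $l$. The requirements for $d\in\mathcal D_l$ are immediate. For $d\notin\mathcal D_l$, (5) gives $\delta_{ij}>a_{k,d}-\theta/|\mathcal T_d|\ge a_k$ throughout $\mathcal T_d$. This yields the rest of (a), and also $\Gamma_d(j)<\theta$.

For the Bregman divergences that arise in MAD-Bayes, the hypotheses become geometric. Let

$$\mathbb D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle,\qquad 2I\preceq\nabla^2\phi\preceq2\gamma I\ \text{ on }\Omega, \tag{6}$$

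where $\phi$ is $C^2$ near a convex set $\Omega\subseteq\mathbb R^p$ that contains the samples and candidates. Let $c_k$ and $\bar x_{k,d}$ be the centroids of $\mathcal S_k$ and $\mathcal S_{k,d}$. Define

$$U_{k,d}=\Big\|\sum_{i\in\mathcal S_{k,d}}(x_i-c_k)(x_i-c_k)^\top\Big\|_{\rm op},\qquad V_k=\Big\|\sum_{d\in\mathcal D_k}N_{k,d}(\bar x_{k,d}-c_k)(\bar x_{k,d}-c_k)^\top\Big\|_{\rm op},$$

$$\rho=\max_{k,\,i\in\mathcal S_k}\|x_i-c_k\|,\qquad\bar\rho=\max_{k,d}\|\bar x_{k,d}-c_k\|,\qquad\eta=\max_k\sqrt{\mathbb D(c_k,y_k)}.$$

**Corollary 2.** *Under (6), program (3) recovers the clustering if, for some $\varepsilon\in(0,1/2]$, all blocks $(k,d)$ and all $l\in\mathcal M\setminus\{k\}$,*

$$\varepsilon\theta>36\gamma^2\sum_hU_{h,d},\qquad\lambda>72\gamma^2\sum_hV_h, \tag{7}$$

$$\delta_{il}\ge96\gamma^2(a_{k,d}+a_{l,d})\quad\text{for }i\in\mathcal S_{k,d},\text{ if }d\in\mathcal D_l, \tag{8}$$

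$$\bar\delta_{k,d,l}\ge\varepsilon\mu_{kl}+96\gamma^2(a_k+a_l), \tag{9}$$

$$a_{k,d}>5\gamma^2\eta(\rho+\eta),\qquad a_k>5\gamma^2\eta(\bar\rho+\eta). \tag{10}$$

*It is enough that, for each $y\in\Omega$, (7) holds with its two sums restricted respectively to those $h$ with*

$$\|y-c_h\|\le4\gamma\rho+\sqrt{3a_{h,d}}\qquad\text{and}\qquad\|y-c_h\|\le4\gamma\bar\rho+\sqrt{3a_h}. \tag{11}$$

*If the conditions hold with $y_k=c_k$ for all $k$, then the clustering is also the unique optimal partition for the unrestricted objective (2).*

By (8), an individual sample needs a margin only against exemplars used in its own data set. Against any other exemplar, (9) asks for a margin of the block centroid alone. Likewise, $V_k$ measures the spread of the block centroids, which can be far smaller than that of the samples.

## 4. Recovery Threshold

Fix a regular minimal exponential family on $\mathbb R^p$, with log-partition function $\psi$, conjugate $\phi$ and Bregman divergence $\mathbb D$ (Banerjee et al., 2005). Let $P_{\nu,\beta}$ be the law of the average of $\beta$ independent draws with mean $\nu$. This is the small-variance model of Jiang et al. (2012). Fix a compact convex subset $\Omega$ of the open mean domain. For the family $N(\nu,I)$ we also allow $\Omega=\mathbb R^p$ and any real $\beta=\sigma^{-2}>0$.

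Take means $\nu_1,\dots,\nu_K\in\Omega$, with natural parameters $\vartheta_k=\nabla\phi(\nu_k)$. Their Chernoff information is

$$C_{kl}=\max_{0\le t\le1}\big[(1-t)\psi(\vartheta_k)+t\psi(\vartheta_l)-\psi((1-t)\vartheta_k+t\vartheta_l)\big].$$

Fix $L\ge2$, and let $H$ be a graph on $[K]$. A *design* divides the sample indices into data sets, which are observed, and $K$ clusters, which are not. It is *admissible* if:

- every cluster meets between $m$ and $Lm$ data sets;
- every block has between $n$ and $Ln$ samples;
- clusters that share a data set are adjacent in $H$.

The samples are independent, with law $P_{\nu_k,\beta}$ in cluster $k$. We let $n,m\to\infty$ at arbitrary relative rates, and allow $K$, $\beta$, $H$ and the means to vary with them. Put

$$s^2=\frac{\log(Knm)}{\beta},\qquad\bar s^2=\frac{\log(Km)}{n\beta}.$$

**Theorem 3.** *Fix $\xi\in(0,1)$.*

*(a) Suppose that the design is admissible, that*

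$$C_{kl}\ge(1+\xi)s^2\ \text{ for adjacent }k,l,\qquad C_{kl}\ge(1+\xi)\bar s^2\ \text{ for all }k\ne l, \tag{12}$$

*and that all samples lie in $\Omega$ with probability tending to one. Let $\mathcal E\subseteq\Omega$ be finite and possibly data-dependent, with*

$$\max_k\operatorname{dist}(\nu_k,\mathcal E)/\bar s\to0\quad\text{in probability}. \tag{13}$$

*There is $\zeta_0>0$, depending only on the family, $\Omega$, $L$ and $\xi$, with the following property. Fix $\zeta\in(0,\zeta_0]$, and set $\theta=\zeta ns^2$ and $\lambda=\zeta nm\bar s^2$. Then, with probability tending to one, (3) recovers the true clustering, and that clustering is the unique optimal partition for (2).*

*(b) Suppose instead that $\beta C_{kl}\le(1-\xi)\log(nm)$ for some adjacent pair, or that $n\beta C_{kl}\le(1-\xi)\log m$ for some pair $k\neq l$. Then every estimator, even one that knows the means, returns a wrong partition with probability tending to one on some admissible design.*

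The two parts match whenever $K=m^{o(1)}$. The program is given neither the means nor $H$. The assumption that the samples lie in $\Omega$ is automatic for Gaussians with $\Omega=\mathbb R^p$. For other families, Chernoff's bound gives it when the means keep a fixed distance from the boundary of $\Omega$ and $\beta/\log N$ exceeds a suitable constant. Section 5.2 shows how to meet (13).

For Gaussians $C_{kl}=\|\nu_k-\nu_l\|^2/8$, which gives the two thresholds in the abstract. The earlier conditions cannot reach either of them.

**Proposition 1.** *Consider the Gaussian model with an admissible design and the samples as candidates. Suppose that $\|\nu_k-\nu_l\|^2\le8(1-\xi)\sigma^2\log(nm)$ for some $k\neq l$, or that $\|\nu_k-\nu_l\|^2\le32(1-\xi)\sigma^2\log(nm)$ for two clusters sharing a data set. Then, with probability tending to one, the true clustering satisfies (4)–(5) for no $\lambda>0$ and $\theta\ge0$.*

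When $n\gg\log(Km)$, Theorem 3 recovers clusters whose means are a vanishing fraction of a standard deviation apart.

## 5. Practical Issues

### 5.1. Tied Medoids

Conditions (4)–(5) alone do not make $W^*$ unique. For example, under a symmetric dissimilarity the two points of a two-point cluster are tied. Our definition of recovery accommodates ties, which are common with discrete data. The clusters are the supports of the nonzero columns of any optimal solution.

### 5.2. Candidate Exemplars

For compact $\Omega$, a net of mesh $(n\beta)^{-1/2}$ always satisfies (13) and has $O((n\beta)^{p/2})$ points. Often the samples already suffice.

**Proposition 2.** *In the Gaussian model with an admissible design and $K\le m$, the samples satisfy (13) if $(n/\log m)^{p/2-1}=o(m)$. This condition always holds for $p\le2$.*

### 5.3. Model Selection

The penalties in Theorem 3 do not depend on the means. Condition (7) shows their separate roles: $\theta$ must dominate the scatter of the samples within a data set, and $\lambda$ must dominate the scatter of the block centroids. Theorem 3 also justifies a heuristic from the experiments of Yen et al. Under its hypotheses, replacing the recovered exemplars by centroids gives the global optimum of (2).

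**Conclusion.** The convex HDP program is exact under moment conditions that allow clusters to overlap, and these conditions reach the statistical limit at both levels of the hierarchy. The deterministic results hold in every dimension, with constants that we have not optimized. The sharp threshold is proved for fixed dimension, comparable block and cluster sizes, $K=m^{o(1)}$, and candidates satisfying (13). We leave growing dimension open.

## A. Notation and Two Lemmas

For $i\in\mathcal S_{k,d}$ write $a(i)=a_{k,d}$. For a candidate $j$ and $A\subseteq[N]$, define

$$\Pi_d(A,j)=\sum_{i\in A\cap\mathcal T_d}(a(i)-\delta_{ij})-\theta\,\mathbf 1\{A\cap\mathcal T_d\ne\emptyset\},\qquad R(A,j)=\lambda\,\mathbf 1\{A\neq\emptyset\}-\sum_d\Pi_d(A,j).$$

The first lemma is the usual dual certificate, written in terms of level sets. It allows $\theta=0$.

**Lemma 1.** *Suppose that $R(A,j)\ge0$ for all $j$ and all nonempty $A$, with equality only if $A=\mathcal S_l$ and $\mu_{lj}=0$ for some $l$. Then (3) recovers the clustering.*

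*Proof.* The total penalty of $W^*$ is $\sum_ia(i)$, which equals $\sum_{i,j}w_{ij}a(i)$ for every feasible $W$. Put $A_j(t)=\{i:w_{ij}>t\}$. Writing each entry and each maximum in (3) as the integral of an indicator gives

$$f(W)-f(W^*)=\sum_j\int_0^1R(A_j(t),j)\,dt\ \ge0 .$$

Each nonempty level set occurs on an interval of positive length. So if $W$ is optimal, every nonempty $A_j(t)$ is a cluster with medoid $j$. The level sets of a column are nested and the clusters are disjoint, so each column has at most one nonempty level set. ∎

The second lemma is the main estimate. It uses the quadratic bound behind Scarf's (1958) inequality,

$$(x-c)_+\le\frac{x^2}{4c}\qquad(x\in\mathbb R,\ c>0). \tag{14}$$

In any system, let $\bar g_{kj}$ be the weighted mean of $g_{ij}$ over $G_k$.

**Lemma 2.** *Let $0<\alpha\le1$ and $0<\pi\le\min_kn_kb_k$. If $j$ passes with budget $\alpha\pi$, then*

$$\Gamma(j)<\max\Big\{\pi,\ \max_k\,n_k\big(b_k-\bar g_{kj}+\alpha q_{kj}\big)\Big\}.$$

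*Proof.* Only reached groups contribute to $\Gamma(j)$, so we may assume that there is one. Let $h$ minimize $q_{hj}/b_h$ among them, and put $r=\sqrt{q_{hj}}>0$. Let $\Gamma^k$ be the contribution of group $k$.

*Step 1: the other groups are far from $j$.* Fix a reached $k\neq h$, and abbreviate $q=q_{kj}$, $b=b_k$ and $v=v_k$. By (M4), $v\le n_kb$. Let $\|\cdot\|_\omega$ be the weighted Euclidean norm on $G_k$. Since $z_{ik}=0$, (M1) with $l=k$ and with $l=h$ gives

$$\|z_{\cdot j}\|_\omega\le2\sqrt{vq},\qquad\|z_{\cdot j}-z_{\cdot h}\|_\omega\le2r\sqrt v. \tag{15}$$

By Cauchy–Schwarz, the weighted mean of $z_{ih}$ is at most $2\sqrt b(\sqrt q+r)$. Together with (M2), this gives

$$\bar g_{kh}\le(\sqrt q+\kappa r)^2+2\sqrt b(\sqrt q+r)\le(\sqrt q+\kappa r+\sqrt b)^2 .$$

If $q<2b$, then $r^2<2b_h$ by the choice of $h$, and so

$$\bar g_{kh}\le\big((1+\sqrt2)^2+2\kappa^2\big)(b+b_h)<8\kappa^2(b+b_h).$$

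This contradicts (M3). Hence $q\ge2b$.

*Step 2: the other groups contribute little.* By Step 1, $b-g_{ij}\le-z_{ij}-q/2$. Inequalities (14) and (15) give $\Gamma^k\le2v$. On the set $A=\{i\in G_k:g_{ij}<b\}$ we have $|z_{ij}|>q/2$, so $A$ has weight at most $16v/q$.

Suppose that $r^2\le b_h/2$. By (M2) and (M3),

$$\begin{aligned}b-g_{ij}&=(b-g_{ih})+(q_{kh}-q)+(z_{ih}-z_{ij})\\&\le-8\kappa^2b_h+\kappa^2r^2+2\kappa r\sqrt q+(z_{ih}-z_{ij})\\&\le-7\kappa^2b_h+\big[2\kappa r\sqrt q+z_{ih}-z_{ij}\big].\end{aligned}$$

Restricted to $A$, the bracket has weighted norm at most $8\kappa r\sqrt v+2r\sqrt v\le10\kappa r\sqrt v$. Then (14) gives

$$\Gamma^k\le\frac{100vr^2}{28b_h}\le\frac{4vr^2}{b_h}.$$

Use this bound when $r^2\le b_h/2$, and the bound $2v$ otherwise. In both cases,

$$\Gamma^k\le6v_k\,\frac{r^2}{b_h+r^2}. \tag{16}$$

*Step 3: group $h$.* Put $t=\pi/n_h\le b_h$, $u=\alpha r^2$, and $e_i=\bar g_{hj}-g_{ij}$ for $i\in G_h$. Then

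$$\sum_i\omega_ie_i=0,\qquad\sum_i\omega_ie_i^2\le\sum_i\omega_iz_{ij}^2\le4v_hr^2.$$

Subadditivity of the positive part gives

$$(b_h-g_{ij})_+\le(b_h-\bar g_{hj}+u-t)_++(t-u+e_i)_+ .$$

Apply (14) with $x=2t+e_i$ and $c=t+u$, and use $v_h<\alpha\pi$:

$$\sum_i\omega_i(t-u+e_i)_+\le\frac{\pi t+v_hr^2}{t+u}=\pi-\frac{(\alpha\pi-v_h)r^2}{t+u}\le\pi-\frac{(\alpha\pi-v_h)r^2}{b_h+r^2}.$$

Adding (16) over the other reached groups yields

$$\Gamma(j)\le\pi+\big(n_h(b_h-\bar g_{hj}+\alpha q_{hj})-\pi\big)_+-\Big(\alpha\pi-6\sum_{k\text{ reached}}v_k\Big)\frac{r^2}{b_h+r^2}.$$

The subtracted term is positive by (M4). ∎

## B. Proof of Theorem 1 and Corollary 1

Take $\theta=0$, and let $A$ be nonempty. Under the first alternative, $R(A,j)$ is uniquely minimized by $A=\mathcal S_l$, where it equals $N_l\mu_{lj}\ge0$.

Under the second alternative, apply Lemma 2 with $\pi=\lambda$ and $\alpha=1$. Here $\bar g_{kj}=q_{kj}$ and $n_kb_k=\lambda$, so $R(A,j)\ge\lambda-\Gamma(j)>0$. Lemma 1 now proves Theorem 1.

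In Corollary 1, the upper bound on $\lambda$ says that $\delta_{il}\ge8(a_k+a_l)$ for $i\in\mathcal S_k$ and $l\ne k$. Hence any candidate located at a centroid satisfies the first alternative. For every other candidate,

$$\mu_{lj}=\|y_j-c_l\|^2>0,\qquad z_{ij}-z_{il}=-2\langle y_j-c_l,\,x_i-c_k\rangle\quad(i\in\mathcal S_k).$$

Thus (M1)–(M4) hold with $\kappa=1$ and with $v_k$ equal to the $k$-th operator norm in the statement. ∎

## C. Proof of Theorem 2

For every pair $(j,d)$ covered by (c),

$$\Gamma_d(j)<\theta+\sum_{k:\,d\in\mathcal D_k}N_{k,d}\,(a_k-\tilde\delta_{k,d,j})_+ . \tag{17}$$

This is clear if $\Gamma_d(j)<\theta$. Otherwise $j$ passes with budget $\varepsilon\theta$, which forces $\varepsilon>0$. Then (17) follows from Lemma 2 with $\pi=\theta$ and $\alpha=\varepsilon$, because $N_{k,d}a_{k,d}=\theta+N_{k,d}a_k$.

Note also that $\Pi_d(A,j)\le\Gamma_d(j)-\theta$ whenever $A$ meets $\mathcal T_d$. We now check the hypothesis of Lemma 1 for nonempty $A$.

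### C.1. Candidates without a home

By (17), $\sum_d\Pi_d(A,j)$ is at most the gain of $j$ in the global system. In that system, $\bar g_{kj}=(1-\varepsilon)\mu_{kj}=q_{kj}$ and $n_kb_k=\lambda$. By (b) and Lemma 2 with $\pi=\lambda$ and $\alpha=1$, the gain is less than $\lambda$. Hence $R(A,j)>0$.

### C.2. Candidates with home $l$

For $d\notin\mathcal D_l$, (a) and (17) give $\Gamma_d(j)<\theta$. So $\Pi_d(A,j)\le0$, with equality only if $A\cap\mathcal T_d=\emptyset$.

For $d\in\mathcal D_l$, the terms $a(i)-\delta_{ij}$ are positive on $\mathcal S_{l,d}$ and negative on the rest of $\mathcal T_d$. Also $a_l-\bar\delta_{l,d,j}>0$. Therefore

$$\Pi_d(A,j)\le N_{l,d}(a_l-\bar\delta_{l,d,j}),$$

with equality only if $A\cap\mathcal T_d=\mathcal S_{l,d}$.

Summing over $d$ gives $R(A,j)\ge N_l\mu_{lj}\ge0$, and the first inequality is strict unless $A=\mathcal S_l$. Lemma 1 applies. ∎

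## D. Proof of Corollary 2

By (6), on $\Omega$ we have $\|x-y\|^2\le\mathbb D(x,y)\le\gamma\|x-y\|^2$, and $\nabla\phi$ is $2\gamma$-Lipschitz. The difference $\mathbb D(x,y)-\mathbb D(x,y')$ is affine in $x$, with gradient $\nabla\phi(y')-\nabla\phi(y)$. In particular, $\mu_{kj}=\mathbb D(c_k,y_j)-\mathbb D(c_k,y_k)$.

Given $j,k,l$, write $u=\|y_j-c_k\|$ and $t=\|y_j-y_l\|$. Then

$$u^2\le\mu_{kj}+\eta^2,\qquad\|y_k-c_k\|\le\eta, \tag{18}$$

$$\mu_{kl}-\mu_{kj}=\mathbb D(y_j,y_l)+\langle\nabla\phi(y_j)-\nabla\phi(y_l),c_k-y_j\rangle\le\gamma t^2+2\gamma tu. \tag{19}$$

We treat both kinds of system together. Set $(\varrho,e,b)=(\rho,0,a_{k,d})$ in a local system, and $(\varrho,e,b)=(\bar\rho,\varepsilon,a_k)$ in the global one. An item of group $k$ corresponds to a sample or a block centroid $x$, with $\|x-c_k\|\le\varrho$. Its cost is

$$g(x,j)=(1-e)\mu_{kj}-\langle\nabla\phi(y_j)-\nabla\phi(y_k),x-c_k\rangle, \tag{20}$$

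and (10) says that $b>5\gamma^2\eta(\varrho+\eta)$.

### D.1. Reached groups

If $g(x,j)\le b$, then $\mu_{kj}/2\le b+2\gamma(u+\eta)\varrho$. By (18),

$$u^2\le\eta^2+2b+4\gamma\varrho\eta+4\gamma\varrho u\le3b+4\gamma\varrho u.$$

Hence

$$u\le4\gamma\varrho+\sqrt{3b}. \tag{21}$$

Thus $j$ reaches only groups that satisfy (11) with $y=y_j$.

### D.2. Homes

Call $j$ *near* $l$ if $\mu_{lj}\le\eta^2$. In that case (18) gives $t\le(1+\sqrt2)\eta$, so $t^2\le6\eta^2$ and $2t\le5\eta$. It follows that

$$\delta_{ij}\le\eta^2+5\gamma\eta\rho<a_{l,d}\quad(i\in\mathcal S_{l,d}),\qquad\bar\delta_{l,d,j}\le\eta^2+5\gamma\eta\bar\rho<a_l,$$

which is (4).

Next, take an item $x$ of a group $k\ne l$, in a system that contains group $l$. Suppose that $g(x,j)\le b$. By (19)–(21),

$$\begin{aligned}g(x,l)-g(x,j)&\le\gamma t^2+2\gamma t(u+\varrho)\\&\le6\gamma\eta^2+5\gamma\eta\big(5\gamma\varrho+\sqrt{3b}\big)\\&\le(5+\sqrt{15})\,b .\end{aligned}$$

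Then $g(x,l)<10b$, contrary to (8) or (9). Hence $g(x,j)>b$.

In the global system, a candidate near $l$ therefore reaches $l$ and no other group. So it is near only one exemplar, which we take as its home. The inequalities just proved give (a).

### D.3. The moment test

In each system required by (b) or (c), $j$ is near none of the exemplars that index the system. For any two such exemplars $k,l$, possibly equal, we have $\mu_{lj}>0$, and (18) gives $u^2\le2\mu_{kj}$ and $t^2\le6\mu_{lj}$.

By (20), the difference in (M1) is $-\langle\nabla\phi(y_j)-\nabla\phi(y_l),x-c_k\rangle$. So (M1) holds with $v_k=6\gamma^2U_{k,d}$ in a local system. Since $1-\varepsilon\ge1/2$, it holds with $v_k=12\gamma^2V_k$ in the global system.

By (19),

$$\mu_{kl}\le\mu_{kj}+6\gamma\mu_{lj}+2\gamma\sqrt{12\mu_{kj}\mu_{lj}}\le\big(\sqrt{\mu_{kj}}+\sqrt{12}\,\gamma\sqrt{\mu_{lj}}\big)^2 .$$

Thus (M2) holds with $\kappa=\sqrt{12}\,\gamma$. Conditions (8) and (9) give (M3). By D.1, the restricted form of (7) gives (M4). Theorem 2 applies.

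### D.4. Unrestricted means

Suppose that $y_k=c_k$ for all $k$. Centroids minimize total Bregman divergence, so all hypotheses persist when points of $\Omega$ are added to $\mathcal E$. Given a different partition, add its centroids as new candidates. It then defines a binary $W$ for which $f(W)$ is its optimal value in (2). Recovery gives $f(W)>f(W^*)$. ∎

## E. Proof of Theorem 3

Constants depend only on the family, $\Omega$, $L$ and $\xi$. "With high probability" means with probability tending to one. Rescale the coordinates so that (6) holds, and put $\Delta_{kl}=\|\nu_k-\nu_l\|$.

The Hessian of $\psi$ is bounded above and below on the convex hull of $\nabla\phi(\Omega)$. This follows from compactness, or directly in the Gaussian case. Hence $C_{kl}\asymp\Delta_{kl}^2$. We also use

$$\frac{dP_{\nu',B}}{dP_{\nu,B}}(x)=\exp\big(B[\mathbb D(x,\nu)-\mathbb D(x,\nu')]\big), \tag{22}$$

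where the bracket is extended to $\mathbb R^p$ as an affine function.

Sections E.1–E.3 prove part (a). There, (12) gives $\Delta_{kl}\ge c\bar s$ for all pairs and $\Delta_{kl}\ge cs$ for adjacent pairs, for some $c>0$. Note also that $\bar s^2\le s^2/n$.

### E.1. Scatter

We use the standard change of measure for convex sets (Csiszár, 1984). Let $\nu\in\Omega$, let $A\subseteq\Omega$ be nonempty, closed and convex, and let $x^*$ minimize $\mathbb D(\cdot,\nu)$ on $A$. First-order optimality gives $\mathbb D(x,\nu)-\mathbb D(x,x^*)\ge\mathbb D(x^*,\nu)$ on $A$. By (22), $P_{\nu,B}(A)\le e^{-B\mathbb D(x^*,\nu)}$.

Covering the exterior of a ball by $2p$ half-spaces, we get

$$P_{\nu,B}(x\in\Omega,\ \|x-\nu\|\ge u)\le2p\,e^{-Bu^2/p}.$$

Thus $X=B\|x-\nu\|^2\mathbf 1\{x\in\Omega\}$ satisfies $\mathbb Ee^{X/(2p)}\le1+2p$. By Markov's inequality, for a suitable constant $C$, a sum of $F$ independent variables of this kind exceeds $C(F+w)$ with probability at most $e^{-w}$.

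Apply this to single samples and to the samples of each block, with $w=2\log(Knm)$. Apply it also, with $w=2\log(Km)$, to single block centroids, to the block centroids of each cluster, and to single cluster centroids. A centroid of $N'$ samples has $B=N'\beta$. There are at most $L^2Knm$ samples and $LKm$ blocks, and all centroids lie in $\Omega$ when the samples do. A union bound shows that, with high probability and uniformly in $k$ and $d$,

$$\|c_k-\nu_k\|^2=O(\bar s^2/m),\qquad\rho=O(s),\qquad\bar\rho=O(\bar s), \tag{23}$$

$$U_{k,d}\le2\sum_{i\in\mathcal S_{k,d}}\|x_i-\nu_k\|^2+2N_{k,d}\|c_k-\nu_k\|^2=O\Big(\frac{n+\log(Knm)}\beta\Big)=o(ns^2), \tag{24}$$

$$V_k\le\sum_dN_{k,d}\|\bar x_{k,d}-\nu_k\|^2=O\Big(\frac{m+\log(Km)}\beta\Big)=o(nm\bar s^2). \tag{25}$$

### E.2. Margins

Put $Y_{kl}(x)=\mathbb D(x,\nu_l)-\mathbb D(x,\nu_k)$ and $\xi'=\xi/(2+2\xi)$, so that $(1-\xi')(1+\xi)=1+\xi/2$. Let $t\in[0,1]$ attain $C_{kl}$. For $x\sim P_{\nu_k,B}$ we have $\mathbb Ee^{-tBY_{kl}(x)}=e^{-BC_{kl}}$. Hence

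$$\Pr\big(Y_{kl}(x)\le\xi'C_{kl}\big)\le e^{-(1-\xi')BC_{kl}}. \tag{26}$$

Fix $i\in\mathcal S_{k,d}$, and let $l$ range over the other clusters in data set $d$. Their means are pairwise at least $cs$ apart. By volume comparison in $\mathbb R^p$, only $O(1)$ of them have $C_{kl}\le6s^2$. For each of those, the bound (26) is at most $(Knm)^{-1-\xi/2}$. For each of the rest, it is at most $(Knm)^{-3}$. The sum of these bounds over all $i$ and $l$ tends to zero.

The same argument applies to block centroids and all $l\ne k$, with $B\ge n\beta$, and with $\bar s$ and $Km$ in place of $s$ and $Knm$. Thus, with high probability, for all blocks $(k,d)$ and all $l\neq k$,

$$Y_{kl}(\bar x_{k,d})\ge\xi'C_{kl},\qquad Y_{kl}(x_i)\ge\xi'C_{kl}\ \text{ for }i\in\mathcal S_{k,d}\text{ if }d\in\mathcal D_l. \tag{27}$$

### E.3. Recovery

Choose a medoid $y_k\in\mathcal E$ for each cluster, that is, a minimizer of $\mathbb D(c_k,\cdot)$ over $\mathcal E$. By (13) and (23), with high probability $\eta=o(\bar s)$ and $\max_k\|y_k-\nu_k\|=o(\bar s)$. In particular, the medoids are distinct.

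The gradient of $\mathbb D(x,\cdot)$ at $y\in\Omega$ has norm at most $2\gamma\|x-y\|$. So replacing the means by the medoids changes $Y_{kl}(\bar x_{k,d})$ by $o(\bar s)\,O(\Delta_{kl}+\bar s)$, and changes $Y_{kl}(x_i)$ by $o(\bar s)\,O(\Delta_{kl}+s)$. For the pairs in (27), both changes are $o(\Delta_{kl}^2)$. Hence the corresponding $\bar\delta_{k,d,l}$ and $\delta_{il}$ are at least $c_1\Delta_{kl}^2$, for a constant $c_1>0$.

For large $n$ and $m$ we also have $\mu_{kl}\le\mathbb D(c_k,y_l)\le2\gamma\Delta_{kl}^2$. Take $\varepsilon=\min\{1/2,\,c_1/(4\gamma)\}$. Then, for a constant $c_2>0$ and all indices in (8) and (9),

$$\delta_{il}\ge c_2s^2,\qquad\bar\delta_{k,d,l}-\varepsilon\mu_{kl}\ge c_2\bar s^2 .$$

The chosen penalties give

$$\zeta\bar s^2/L^2\le a_k\le\zeta\bar s^2,\qquad\zeta s^2/L\le a_{k,d}\le2\zeta s^2 .$$

So (8) and (9) hold for $\zeta\le\zeta_0:=\min\{1,\,c_2/(384\gamma^2)\}$. Condition (10) holds because its right-hand sides are $o(s^2)$ and $o(\bar s^2)$.

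The radii in (11) are $O(s)$ and $O(\bar s)$. The centroids of clusters in one data set are at least $cs/2$ apart, and all cluster centroids are at least $c\bar s/2$ apart. Each restricted sum therefore has $O(1)$ terms, and (24)–(25) give the restricted form of (7).

Corollary 2 now yields recovery. By (23), the same argument applies with $\mathcal E=\{c_k\}$, which gives the assertion about (2).

### E.4. Impossibility

We first bound the error of testing $P=P_{\nu_k,B}$ against $Q=P_{\nu_l,B}$ with equal priors, following Shannon et al. (1967). If $\nu_k=\nu_l$, the error is $1/2$. Otherwise the maximizer $t$ defining $C_{kl}$ lies in $(0,1)$. Put $\Lambda=\log(dQ/dP)$, and define a probability measure $T$ by $dT=e^{BC_{kl}+t\Lambda}\,dP$.

Stationarity in $t$ gives $\mathbb E_T\Lambda=0$. The bound on $\nabla^2\psi$ gives $\operatorname{Var}_T\Lambda=O(BC_{kl})$. Both $dP/dT$ and $dQ/dT$ are at least $e^{-BC_{kl}-|\Lambda|}$. By Chebyshev's inequality, the optimal error $e_B$ satisfies

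$$e_B=\tfrac12\int\min(dP,dQ)\ge\tfrac14\exp\big(-BC_{kl}-O(\sqrt{BC_{kl}})\big). \tag{28}$$

In both constructions below, each cluster other than $k$ and $l$ fills $m$ data sets of size $n$ by itself.

*First hypothesis of (b).* Take $m$ further data sets. Each contains $n$ known samples from $k$, $n$ known samples from $l$, and $n$ samples with independent uniform labels in $\{k,l\}$. There are $F=nm$ unknown labels, each observed with $B=\beta$.

*Second hypothesis of (b).* Take $3m$ further data sets of size $n$. Of these, $m$ are known to come from $k$ and $m$ from $l$. Each remaining data set comes entirely from $k$ or entirely from $l$, independently and uniformly. There are $F=m$ unknown labels. The centroid of a data set is sufficient for its label and has $B=n\beta$.

All of these designs are admissible. Because of the known samples, the partition determines every unknown label. The posterior of the labels is a product measure, so the average success probability of any estimator is at most $(1-e_B)^F$.

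In both cases $BC_{kl}\le(1-\xi)\log F$. By (28), $Fe_B\ge F^{\xi-o(1)}\to\infty$. The average success probability therefore tends to zero, and so does the success probability on some design. ∎

## F. Proof of Proposition 1

Put $r=\sigma\sqrt{(2-\xi)\log(nm)}$. Consider a deterministic point within $r$ of a cluster's mean. A sample of that cluster falls within $\sigma$ of this point with probability at least $(nm)^{-1+\xi/2-o(1)}$. So, with high probability, some sample of the cluster does.

Write $\nu_l-\nu_k=\Delta u$, where $\Delta\ge0$ and $\|u\|=1$. Choose $i,i'\in\mathcal S_k$ with $x_i$ and $x_{i'}$ within $\sigma$ of $\nu_k+ru$ and $\nu_k-ru$, respectively. Choose $j\in\mathcal S_l$ with $x_j$ within $\sigma$ of the projection of $\nu_k+ru$ onto the ball of radius $r$ about $\nu_l$. Then

$$\|x_i-x_j\|\le(\Delta-2r)_++2\sigma,\qquad\|x_i-x_{i'}\|\ge2r-2\sigma.$$

With high probability, $c_k$ and some sample of $\mathcal S_k$ both lie within $\sigma$ of $\nu_k$. The medoid then lies within $3\sigma$ of $\nu_k$, so $\|x_i-y_k\|\ge r-4\sigma$.

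Under the first hypothesis, $\Delta\le2r$. Since $r/\sigma\to\infty$, we get $\delta_{ij}<0$, which violates (5).

Under the second hypothesis, $\Delta\le(4-c)r$ for some constant $c>0$. Then $\delta_{ij}<\delta_{ii'}$, whereas (4) and (5) require $\delta_{ii'}<a(i)<\delta_{ij}$. ∎

## G. Proof of Proposition 2

For $u\le1$, a sample lies within $\sigma u$ of its mean with probability at least $c_pu^p$, where $c_p>0$ depends only on $p$. Choose $u$ with $u^p=2\log m/(c_pnm)$, which is eventually at most $1$. The probability that some mean has no sample within $\sigma u$ is at most

$$Ke^{-c_pnmu^p}=Km^{-2}\to0.$$

Finally, $\bar s^2\ge\sigma^2(\log m)/n$, so

$$\Big(\frac{\sigma u}{\bar s}\Big)^p\le\frac2{c_p}\cdot\frac{(n/\log m)^{p/2-1}}m\to0 .$$

This proves (13). ∎
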